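\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}

\title{When and Whom to Reimburse in Costly Clock Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller can refund the cost that bidders incur each time they stay in an ascending auction. Nelson, Stanick, Lock, and Marmolejo-Coss\'{\i}o proved that refunding only the last decision is optimal in a binary-signal wallet game. Their theorem assumes two bidders, four decision rounds, a small cost, anonymous payments, and a symmetric equilibrium in which the opening reveals the signals. We first solve their problem for equally spaced clocks of every length and for every cost. At most one round after the opening is reimbursed. At low cost, the last decision is refunded if the number of decision rounds is even, and nothing is refunded if it is odd. We next allow more bidders and anonymous history-dependent payments, in the same kind of equilibrium. If the cost is small and at least three bidders pass the opening, then until someone else exits, the seller pays only in the first round after the opening. Finally, for two bidders and sufficiently small cost, we optimize over all public-history policies and all perfect Bayesian equilibria, on the original clock and on all its sufficiently fine uniform refinements. Up to the bidders' names, the optimal policy is unique: it fully reimburses one bidder on the lower half of the clock and pays nothing else. As the cost vanishes, its revenue tends to $(1+q)/(2q)$ times that of last-round reimbursement, where $q$ is the probability of a high signal.
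\end{abstract}

\medskip\noindent\textbf{Keywords:} clock auctions; bidder reimbursement; participation costs; wallet game; war of attrition.

\section{Introduction}

When each round of an ascending auction is costly, bidders leave before the price reaches their value. The cost may be a network fee for confirming a bid on a blockchain, or the time spent following the sale. A seller who refunds this cost keeps bidders in for longer, but she also pays for stays that would have occurred anyway. This paper studies the resulting design question:

\begin{quote}
\emph{Which stays should a revenue-maximizing seller pay for, and should she treat identical bidders alike?}
\end{quote}

Nelson, Stanick, Lock, and Marmolejo-Coss\'{\i}o \cite{NSLM} answer the first part in one example. Two bidders have independent signals equal to $0$ or $a$, and the object is worth their sum. The decision prices are $0,a/2,a,3a/2$, and the clock stops at $2a$. Each signal is high with probability $q$, and each stay costs $c<\min\{a/4,(1-q)a/2\}$. The seller treats both bidders alike, and each schedule is evaluated at the symmetric equilibrium in which exactly the high types pass the opening. Their optimal back-loading theorem says that the unique best schedule is $(0,0,0,c)$.

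As those authors point out, the theorem does not cover other clocks, larger costs, more bidders, general history-dependent policies, or other equilibria. We obtain optimal policies in each of these directions, for the same binary wallet game.

\subsection{Our results}

\paragraph{Every clock length and every cost.}
Theorem~\ref{thm:timing} keeps the two bidders and the comparison class of \cite{NSLM}. On any clock with nondecreasing price increments, and for all $c$ and $q$, an optimal schedule pays in at most one round after the opening. We give the optimum in closed form when the increments are equal, and also when the cost is below half the last increment. The back-loading theorem is a special case, and its hypothesis $c<a/4$ can be dropped. Its conclusion depends on parity: at low cost and with an odd number of decision rounds, the unique optimum pays nothing.

\paragraph{More bidders.}
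Theorem~\ref{thm:many} treats any number of bidders on an equally spaced clock that contains every possible value. The cost is sufficiently small, payments are anonymous but may depend on the history, and the equilibrium is again symmetric with a revealing opening. If two bidders pass the opening, the seller back-loads. If three or more pass, then until the next exit she pays only in the \emph{first} round after the opening. That payment is partial, and we compute its limiting share of the cost.

\paragraph{All policies and all equilibria.}
Theorem~\ref{thm:all} removes the restrictions on policies and equilibria, for two bidders and sufficiently small cost. It applies to the clock of \cite{NSLM} for every $q$, and to every uniform refinement of that clock with increment at most $qa$. The seller should pick one bidder, refund all her stays at prices below $a$, and refund nothing else. At the seller's preferred equilibrium, revenue tends to $aq(1+q)$ as $c\to0$, while back-loading earns less than $2aq^2$. The limit $aq(1+q)$ is the most that any mechanism can earn if it always allocates the object and participation is voluntary.

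\subsection{Related work}

The model is due to \cite{NSLM}, and so are several tools that we use. These are the two-bidder equilibrium recursion, the opening incentive conditions, and the idea of optimizing later payments for a fixed promised payoff. Their appendix also contains the surplus identity and the alternating equilibrium of the unreimbursed auction. Their optimization is an explicit calculation over three payments. Our new ingredient for arbitrary length is a pair of slope bounds, Lemma~\ref{lem:slopes}. For four bidders and a higher cost, their numerical search favors partial payments early in the auction. Theorem~\ref{thm:many} proves a result of that kind, though for a different policy class and cost range.

Gal, Landsberger, and Nemirovski study rebates of a one-time bid preparation cost \cite{GLN}. It is well known that subsidizing a weak bidder can raise the price paid by a strong one \cite{RHF,PS}. It is also known that costly entry can make an asymmetric auction optimal for identical bidders \cite{BLS}. In pay-per-bid auctions, Byers, Mitzenmacher, and Zervas analyze the revenue effect of cheap bids and of shills who bid for free \cite{BMZ}. Theorem~\ref{thm:all} shares this intuition. Its contribution is to identify the exact optimal policy when costs recur.

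The frictionless wallet game has many asymmetric equilibria \cite{Klemperer}, and Gon\c{c}alves and Ray study it with discrete bid levels \cite{GR}. Our bound on information rents is the standard one of Myerson \cite{Myerson}. Once signals are revealed, the auction is a war of attrition \cite{HWW,BK}. Exit probabilities of order $c^{1/(k-1)}$ among $k$ bidders, which drive Theorem~\ref{thm:many}, also appear in Kakhbod's pay-to-bid model \cite{Kakhbod}.

\subsection{Organization}

Section~\ref{sec:model} sets up the game and two design problems. Sections~\ref{sec:timing}, \ref{sec:many}, and~\ref{sec:all} each state and prove one theorem. Section~\ref{sec:conclusion} records what remains open.

\section{Model}
\label{sec:model}

\subsection{The auction}

One object is sold to $n\ge2$ risk-neutral bidders. Their private signals are independent. Each is \emph{high}, equal to $a>0$, with probability $q\in(0,1)$, and otherwise \emph{low}, equal to $0$. The object is worth the sum of the signals to every bidder.

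The clock has prices $0=p_0<p_1<\dots<p_T=na$, with $T\ge2$. In each decision round $t<T$, the active bidders simultaneously stay or exit. Exits are public and permanent. A sole stayer buys the object at $p_t$. If nobody stays, a uniformly chosen active bidder buys it at $p_t$. Otherwise the stayers move to the next round. At the \emph{cap} $p_T$, a uniformly chosen remaining bidder buys.

\subsection{Costs and payments}

Every stay costs $c>0$, even one that wins at once, and the seller does not receive this cost. She commits to a \emph{policy} that refunds an amount in $[0,c]$ for each stay. The amount may depend on the bidder and on the public history at the start of the round. Her net revenue $\Pi$ is the expected price less expected refunds. Since the object is always sold,
\begin{equation}
\Pi=\E[\text{value}]-\E[\text{total bidder utility}]-c\,\E[\text{number of stays}].
\label{eq:account}
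\end{equation}
The same identity holds from any history onward.

\subsection{Equilibrium and the two design problems}

We use weak perfect Bayesian equilibrium (PBE): play is sequentially rational, and beliefs obey Bayes' rule at observations of positive probability. A policy is \emph{anonymous} if the refund depends only on the sequence of numbers of active bidders so far. With two bidders, such a policy is a \emph{schedule} $\rho=(\rho_0,\dots,\rho_{T-1})$.

In a \emph{symmetric sorting} PBE, low types exit at the opening and high types stay. From then on, each bidder believes that the other opening stayers are high and the opening exiters are low. High types use a common stay probability that depends only on the sequence of numbers of active bidders. Following \cite{NSLM}, we call the play after the opening the \emph{war}.

\begin{definition}[Design problems]
The \emph{sorting problem} is to maximize $\Pi$ over anonymous policies and their symmetric sorting PBEs. The \emph{unrestricted problem} is to maximize $\Pi$ over all policies and all their PBEs.
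\end{definition}

With two bidders, the sorting problem is exactly the comparison made in \cite{NSLM}. Statements about what a policy pays, and about its uniqueness, refer to stays that occur with positive probability. We write $x^+=\max\{x,0\}$.

\section{Optimal timing for every clock length and cost}
\label{sec:timing}

\subsection{The optimal schedule}

Let $n=2$. Two high bidders value the object at $2a$. Put
\[
\zeta_t=\frac{2a-p_t}{2},\qquad b=\frac{(1-q)a}{2},\qquad w=\frac{(c-b)^+}{q}.
\]
Thus $\zeta_t$ is each bidder's expected surplus from a lottery at $p_t$. As we will see, $w$ is the war payoff that a high type needs in order to pass an unpaid opening.

If each bidder stays with probability $\sigma_t$ in war round $t$, then exiting yields $u_t=(1-\sigma_t)\zeta_t$. We describe play by these exit payoffs, with $u_T=0$. The proof will show that every schedule satisfies
\begin{equation}
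u_t+\sigma_tu_{t+1}\le c,\qquad \sigma_t=1-u_t/\zeta_t\qquad(1\le t<T).
\label{eq:budget}
\end{equation}
In particular $u_t\in I_t:=[0,\min\{c,\zeta_t\}]$. Given $u_t=u\in I_t$, the largest $u_{t+1}\le\zeta_{t+1}$ that \eqref{eq:budget} allows is
\[
\Phi_t(u)=
\begin{cases}
\min\Bigl\{\zeta_{t+1},\ \dfrac{\zeta_t(c-u)}{\zeta_t-u}\Bigr\},&\zeta_t>c,\\[6pt]
\zeta_{t+1},&\zeta_t\le c,
\end{cases}
\]
and it lies in $I_{t+1}$.

\begin{definition}[Greedy schedules]
For $u\in I_1$, set $u_1=u$ and $u_{t+1}=\Phi_t(u_t)$. Let $e+1\le T$ be the first index $t\ge1$ with $u_t=\zeta_t$. The \emph{greedy schedule} $\rho[u]$ pays
\[
\rho_0=q(w-u)^+,\qquad \rho_e=c-u_e-\sigma_e\zeta_{e+1}\quad(\text{if }e\ge1),
\]
and nothing in any other round.
\end{definition}

Greedy play started from $u\in I_t$ in round $t$ gives each bidder an expected number of stays $F_t(u)$, where
\[
F_T=0,\qquad F_t(u)=\sigma+\sigma^2F_{t+1}(\Phi_t(u)),\qquad \sigma=1-u/\zeta_t.
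\]

\begin{theorem}[Optimal timing]
\label{thm:timing}
Let $n=2$, $T\ge2$, $c>0$, and $q\in(0,1)$. Suppose the war increments $p_{t+1}-p_t$, $1\le t<T$, are nondecreasing.
\begin{enumerate}[label=(\alph*)]
\item The solutions of the sorting problem are exactly the schedules $\rho[u]$ for which $u$ minimizes
\[
\Lambda(u)=\max\{u,w\}+cF_1(u)
\]
over $I_1$. They earn $2q^2(a-\Lambda(u))$. In particular, every solution pays in at most one round after the opening.
\item Suppose also that the war increments are equal or that $c<\zeta_{T-1}$. If $c<\zeta_1$, the unique solution is $\rho[\min\{w,c\}]$. If $c\ge\zeta_1$, then $\rho[\zeta_1]$ is a solution, and it is unique when $c>\zeta_1$.
\item Under the hypothesis of \textup{(b)}, let $c\le b$ and $c<\zeta_1$. If $t^*$ is the first even index in $\{2,\dots,T\}$ with $\zeta_{t^*}\le c$, the solution pays $c-\zeta_{t^*}$ in round $t^*-1$ and nothing else. If there is no such index, it pays nothing.
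\end{enumerate}
\end{theorem}

When $c\le b$ and $c<\zeta_{T-1}$, part (c) gives
\[
\rho=(0,\dots,0,c)\quad\text{for even }T,\qquad \rho=(0,\dots,0)\quad\text{for odd }T.
\]
On the clock of \cite{NSLM}, the condition $c\le b$ already implies $c<\zeta_2=a/2$. Hence $t^*=4$, and $(0,0,0,c)$ is uniquely optimal whenever $c\le b$.

\paragraph{Why parity matters.}
By \eqref{eq:account}, the seller wants low bidder rents and few stays. When $c\le b$, she removes the war rent by having both bidders stay for certain in round $1$. After that she wants them to leave as fast as incentives allow, so the exit payoffs run $0,c,0,c,\dots$ and no refund is needed. The only difficulty is joining this pattern to the end of the clock, and one payment is enough for that.

\paragraph{Some examples.}
Table~\ref{tab:examples} lists optimal schedules on four clocks. Its second row is the example of \cite{NSLM}. Its last row shows a partial payment before the final decision.

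\begin{table}[htbp]
\centering
\caption{Solutions of the sorting problem on equally spaced clocks, with $a=1$ and $q=0.3$.}
\label{tab:examples}
\begin{tabular}{@{}ccllc@{}}
\toprule
$T$ & $c$ & $\rho/c$ & War stay probabilities & Net revenue\\
\midrule
3 & 0.1 & $(0,0,0)$ & $(1,7/10)$ & 0.14940\\
4 & 0.1 & $(0,0,0,1)$ & $(1,4/5,1)$ & 0.13608\\
5 & 0.1 & $(0,0,0,0,0)$ & $(1,5/6,1,1/2)$ & 0.12825\\
6 & 0.1 & $(0,0,0,0,0,1)$ & $(1,17/20,1,7/10,1)$ & 0.11822\\
5 & 0.3 & $(0,0,0,1/3,0)$ & $(1,1/2,1,0)$ & 0.08550\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Proof of optimal timing}

Faster exit in one round forces slower exit in the next, so greedy play is not obviously best. The lemma below says that the earlier exit always has the larger effect on the number of stays. Under the hypothesis of part (b), it also says that the stays saved are worth less than the rent conceded.

\begin{lemma}[Slope bounds]
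\label{lem:slopes}
Suppose the war increments are nondecreasing, and let $1\le r<T$. Then $F_r$ is strictly decreasing on $I_r$. If also $\zeta_r>c$, and either the war increments are equal or $c<\zeta_{T-1}$, then $u+cF_r(u)$ is strictly increasing on $I_r$.
\end{lemma}

\begin{proof}
The function $F_r$ is continuous and piecewise rational, so it is enough to bound its derivative outside a finite set. Follow greedy play from $u_r$, and let $e\ge r$ be the first index with $u_{e+1}=\zeta_{e+1}$. Outside a finite set of starting points, $e$ is locally constant. For $r\le t<e$ we have $\zeta_t>c$, $\sigma_t\sigma_{t+1}>0$, and equality in \eqref{eq:budget}. Write
\[
\theta_t=\zeta_t-\zeta_{t+1},\quad \lambda_t=1-\frac{c}{\zeta_t},\quad L_t=F_t(u_t),\quad D_t=-F_t'(u_t),\quad A_t=\frac{1+2\sigma_tL_{t+1}}{\zeta_t}.
\]
Since $L_{e+1}=0$ and $\Phi_t'(u_t)=-\lambda_t/\sigma_t^2$ for $t<e$, differentiation gives
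\begin{equation}
D_e=A_e=1/\zeta_e,\qquad D_t=A_t-\lambda_tD_{t+1}\quad(t<e).
\label{eq:D}
\end{equation}
For $t<e$, equality in \eqref{eq:budget} reads $\zeta_t-c=\sigma_t\theta_t+\sigma_t\sigma_{t+1}\zeta_{t+1}$. Put $y=\sigma_{t+1}L_{t+2}$, so that $L_{t+1}=\sigma_{t+1}(1+y)$. Then
\begin{align}
\zeta_t\zeta_{t+1}(A_t-\lambda_tA_{t+1})
&=\zeta_{t+1}+2\sigma_t\sigma_{t+1}\zeta_{t+1}(1+y)-(\zeta_t-c)(1+2y)\notag\\
&=\zeta_t+\zeta_{t+1}-c-2\theta_t\sigma_t(1+y).
\label{eq:key}
\end{align}

\emph{Lower bound.} We show by backward induction that $0<D_t\le A_t$. This holds at $t=e$. For $t<e$, nondecreasing increments give $\zeta_{t+1}\ge(T-t-1)\theta_t\ge(1+L_{t+2})\theta_t$. Substituting for $\zeta_t-c$, the right side of \eqref{eq:key} equals
\[
(1+\sigma_t\sigma_{t+1})\zeta_{t+1}-\theta_t\sigma_t(1+2y)
\ge\theta_t\bigl[1-\sigma_t+\sigma_t\sigma_{t+1}+(1-\sigma_t\sigma_{t+1})L_{t+2}\bigr]>0.
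\]
Since $\lambda_t>0$, equation \eqref{eq:D} gives $0<A_t-\lambda_tA_{t+1}\le D_t\le A_t$.

\emph{Upper bound.} Under the additional hypothesis, we show by backward induction that $D_t<1/c$ whenever $\zeta_t>c$. This is clear at $t=e$. For $t<e$, let $D'=D_{t+2}$ if $t+1<e$ and $D'=0$ otherwise, so that $D_t=A_t-\lambda_tA_{t+1}+\lambda_t\lambda_{t+1}D'$. Now use \eqref{eq:key}, the identity $(\zeta_t+\zeta_{t+1}-c)/(\zeta_t\zeta_{t+1})=(1-\lambda_t\lambda_{t+1})/c$, and $\sigma_t\ge\lambda_t$. They give
\begin{align*}
\frac1c-D_t
&=\frac{2\theta_t\sigma_t(1+y)}{\zeta_t\zeta_{t+1}}+\lambda_t\lambda_{t+1}\Bigl(\frac1c-D'\Bigr)\\
&\ge\frac{\lambda_t}{\zeta_{t+1}}\left[\frac{2\theta_t}{\zeta_t}+(\zeta_{t+1}-c)\Bigl(\frac1c-D'\Bigr)\right].
\end{align*}
By induction, the second term in the bracket is nonnegative except in two cases.
\begin{itemize}
\item $\zeta_{t+1}\le c$. Then $t+1=e$ and $D'=0$. The term is $\zeta_{t+1}/c-1>\zeta_{t+1}/\zeta_t-1=-\theta_t/\zeta_t$.
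\item $t+2=e$ and $\zeta_{t+2}\le c<\zeta_{t+1}$. Then $c\ge\zeta_{T-1}$, so the increments are equal, and $\zeta_{t+2}=j\theta_t$ for an integer $j\ge1$. The term is
\[
-\frac{(\zeta_{t+1}-c)(c-\zeta_{t+2})}{c\,\zeta_{t+2}}\ge-\frac1{4j^2}>-\frac{2}{j+2}=-\frac{2\theta_t}{\zeta_t}.
\]
\end{itemize}
The bracket is therefore positive in every case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:timing}]
Fix a schedule and write $x_t=c-\rho_t$ for the net cost. Let $W_t$ and $L_t$ be a bidder's payoff and expected number of stays from war round $t$ onward, with $W_T=L_T=0$.

\paragraph{Step 1: derive the constraint on exit payoffs.}
We have $0\le W_{t+1}\le\zeta_{t+1}<\zeta_t$. Against stay probability $\sigma$, the gain from staying over exiting is
\begin{equation}
(1-\sigma)\zeta_t+\sigma W_{t+1}-x_t.
\label{eq:gain}
\end{equation}
This is strictly decreasing in $\sigma$, so the symmetric continuation is unique. It satisfies $W_t\ge u_t$ and
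\begin{align}
\sigma_t<1&\ \Longrightarrow\ W_t=u_t\ \text{ and }\ u_t+\sigma_tW_{t+1}\le x_t,\label{eq:exit}\\
\sigma_t>0&\ \Longrightarrow\ W_t=2u_t+\sigma_tW_{t+1}-x_t.\label{eq:stay}
\end{align}
Now \eqref{eq:exit} gives \eqref{eq:budget} when $\sigma_t<1$. It also shows that every $u_t$ is at most $c$, which gives \eqref{eq:budget} when $\sigma_t=1$.

Hence $u_{t+1}\le\Phi_t(u_t)$ for all $t$. Lemma~\ref{lem:slopes} and backward induction give $L_1\ge F_1(u_1)$. Equality requires $u_{t+1}=\Phi_t(u_t)$ whenever $\sigma_1\cdots\sigma_t>0$.

\paragraph{Step 2: bound revenue.}
At the opening, a high type gets $b$ by exiting and $2b+qW_1-x_0$ by staying. She is willing to stay exactly when $\rho_0\ge q(w-W_1)^+$. The war occurs with probability $q^2$, and the expected number of opening stays is $2q$. By \eqref{eq:account},
\begin{equation}
\begin{aligned}
\Pi&=2q^2(a-W_1-cL_1)-2q\rho_0\\
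&\le2q^2\bigl(a-\max\{W_1,w\}-cL_1\bigr)\le2q^2\bigl(a-\Lambda(u_1)\bigr).
\end{aligned}
\label{eq:upper}
\end{equation}

\paragraph{Step 3: attain the bound.}
Consider $\rho[u]$. In a decision round $t>e$ we have $x_t=c\ge u_{e+1}=\zeta_{e+1}\ge\zeta_t$, so both bidders exit. Thus $W_{e+1}=u_{e+1}$. For $1\le t\le e$ the net cost is $x_t=u_t+\sigma_tu_{t+1}$. By backward induction, \eqref{eq:gain} vanishes at the greedy $\sigma_t$, and $W_t=u_t$.

The high type's opening condition holds by construction. A low type who enters the war earns at most $W_1=u$, because a high type could copy her and values the object more. Her opening cost is $x_0=\min\{c,b+qu\}\ge qu$, so she is willing to exit. Giving her best responses off the path completes a sorting PBE with revenue $2q^2(a-\Lambda(u))$. Since $\Lambda$ is continuous, it has a minimizer, and each minimizer gives a solution.

\paragraph{Step 4: identify all solutions.}
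At any solution, \eqref{eq:upper} holds with equality and $u_1$ minimizes $\Lambda$. So play is greedy through round $e+1$. We claim that $W_t=u_t$ for $t\le e+1$. By \eqref{eq:exit}, only decision rounds with $u_t=0$ need checking.

If $u_1=0$, then $w=0$, since otherwise $\Lambda$ strictly decreases near zero. Equality in \eqref{eq:upper} then gives $W_1=0$. If $u_t=0$ with $1<t<T$, greedy play has $u_{t-1}=c$ and $0<\sigma_{t-1}<1$. Then \eqref{eq:exit} in round $t-1$ gives $W_t=0$. This proves the claim. Equation \eqref{eq:stay} now gives $x_t=u_t+\sigma_tu_{t+1}$ for $1\le t\le e$, and equality in \eqref{eq:upper} fixes $\rho_0$. The schedule is $\rho[u_1]$, which proves (a).

For (b), first let $c<\zeta_1$, so that $I_1=[0,c]$. By Lemma~\ref{lem:slopes}, $\Lambda$ strictly decreases below $w$ and strictly increases above $w$. If instead $c\ge\zeta_1$, then $F_1(u)=1-u/\zeta_1$, and the slope of $\Lambda$ is at most $1-c/\zeta_1$. For (c), we have $w=0$. Greedy play from $u_1=0$ has $u_t=0$ at odd $t$ and $u_t=\min\{c,\zeta_t\}$ at even $t$, until it stops. The stated payments follow.
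\end{proof}

Some condition on the increments is needed for part (c). Take $T=4$, $c\le b$, and $c<\zeta_3$. Both $(0,0,0,c)$ and $(0,c,0,0)$ have $W_1=0$. Their values of $L_1$ are $3-3c/\zeta_2+c^2/\zeta_2^2$ and $3-c/\zeta_3$. The second schedule earns more if $\zeta_2>3\zeta_3$.

\section{More bidders}
\label{sec:many}

From now on the clock is equally spaced: $p_t=t\Delta$ and $a=d\Delta$ for an integer $d\ge1$. Limits are taken as $c\to0$ with all other parameters fixed. In the proofs we choose units so that $\Delta=1$.

\begin{theorem}[Front-loading with three or more bidders]
\label{thm:many}
Fix $n\ge3$, $q$, and the clock. For all sufficiently small $c>0$, the sorting problem has a solution, and no solution pays at the opening. On the histories where exactly $k$ bidders pass the opening and none of them has yet exited, every solution has the following form.
\begin{enumerate}[label=(\alph*)]
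\item If $k=2$, it pays $c$ at price $2a-\Delta$ and nothing else.
\item If $k\ge3$, it pays only in round $1$, and the payment $\rho_1^{(k)}$ satisfies
\[
\lim_{c\to0}\frac{\rho_1^{(k)}}{c}=1-\frac1k\left[1-\Bigl(-\frac1{k-1}\Bigr)^{kd-2}\right]\in(0,1).
\]
\end{enumerate}
\end{theorem}

For example, when $\Delta=a$, the limiting share is $1/2$ for three bidders and $7/9$ for four. The difference from the two-bidder case comes from the size of the continuation payoff. Among $k$ bidders it is at most $c/(k-1)$. For $k\ge3$, no later promise can cover a whole unpaid stay, so the seller must pay in round $1$ to keep rents down.

\begin{proof}
Consider the war after $k$ opening stays, where the value is $kd$. At prices above $kd$, the active bidders share a negative surplus equally. Hence at price $kd$ all of them exit, unless that price is the cap, and their payoff is zero. Index the earlier war rounds by the remaining surplus $j=kd-t$. This index runs from $m=kd-1$ down to $1$.

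\paragraph{Step 1: separate the wars.}
Suppose $k'$ bidders are active at $j\ge1$ and each exits with probability $h$. Exiting yields $u=jh^{k'-1}/k'$, and staying yields at least $k'u-c$. If $h>0$, a bidder's payoff is therefore $u\le c/(k'-1)$. If $h=0$, it is at most her next-round payoff. So all these payoffs lie in $[0,c/(k'-1)]$, and $h=O(c^{1/(k'-1)})$.

A low type thus cannot gain by passing an unpaid opening. A high type prefers to pass it once $c<(1-1/n)(1-q)^{n-1}d$. Every choice of wars is compatible with an unpaid opening, so a solution pays nothing there. By \eqref{eq:account}, the seller minimizes $kW+cN$ separately for each $k$, where $W$ is a bidder's war payoff and $N$ is the expected total number of war stays. The policies and their symmetric continuations form a nonempty compact set, so the minimum is attained. For $k=2$, this is the problem of Theorem~\ref{thm:timing} with $T=2d$ and $w=0$, which proves (a).

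\paragraph{Step 2: expand the objective.}
Let $k\ge3$ and $\alpha=1/(k-1)$. At the history with index $j$ and all $k$ bidders active, write $h_j$ for the exit probability, $x_j$ for the net cost, $W_j$ for the payoff, and $cy_j$ for the exit payoff. Then $y_0=W_0=0$, $W_j\ge cy_j$, and $h_j=(kcy_j/j)^\alpha$. Since $h_j<1$ for small $c$, staying is optimal, and
\begin{equation}
W_j=kcy_j+(1-h_j)^{k-1}W_{j-1}+R_j(h_j)-x_j.
\label{eq:many}
\end{equation}
Here $R_j\ge0$ collects the continuations in which some but not all rivals exit. With play after those exits held fixed, $R_j$ is a polynomial with $R_j(0)=0$ and coefficients of size $O(c)$. If $h_j>0$, then $W_j=cy_j$, and \eqref{eq:many} gives
\begin{equation}
(k-1)y_j+(1-h_j)^{k-1}y_{j-1}\le1.
\label{eq:manybudget}
\end{equation}
If $h_j=0$, this inequality holds by Step 1.

With play after exits still fixed, $N$ is a polynomial in $h_1,\dots,h_m$ with bounded coefficients, and $N=km$ at $h=0$. A single exit at $j$ saves $j+O(c^\alpha)$ stays, because the other $k-1\ge2$ bidders continue to the end with probability $1-O(c^\alpha)$. Hence $\partial N/\partial h_j=-kj+O(c^\alpha)$ when $h=O(c^\alpha)$, and
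\begin{equation}
kW_m+cN=kW_m+ckm-(kc)^{1+\alpha}\Bigl[\sum_{j=1}^mj^{1-\alpha}y_j^\alpha+o(1)\Bigr].
\label{eq:manyloss}
\end{equation}

\paragraph{Step 3: solve the limiting program.}
Consider maximizing the strictly concave function $G(y)=\sum_{j=1}^{m-1}j^{1-\alpha}y_j^\alpha$ over $y\ge0$, subject to $(k-1)y_j+y_{j-1}\le1$ for $1\le j<m$. All constraints bind at
\[
y_j^*=\alpha(1-y_{j-1}^*)=\frac{1-(-\alpha)^j}{k}\in[\alpha(1-\alpha),\alpha].
\]
Let $G_j=\alpha(j/y_j^*)^{1-\alpha}$ be the partial derivatives at $y^*$. The Lagrange multipliers solve $\pi_j=\alpha(G_j-\pi_{j+1})$ with $\pi_m=0$. For $j<m-1$,
\[
\frac{G_{j+1}}{G_j}\le\Bigl(\frac{j+1}{j(1-\alpha)}\Bigr)^{1-\alpha}\le k-1,
\]
and the last inequality is strict unless $k=3$ and $j=1$. Downward induction now gives $0<\pi_j\le\alpha G_j$. In the exceptional case $m=3d-1\ge5$, so $\pi_3>0$ and $\pi_2<\alpha G_2\le G_1$, as required. Thus $y^*$ is the unique maximizer.

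The seller can approach this value. Let her pay nothing after round $1$. For $j<m$ we then have $h_j>0$, because $W_{j-1}<c$, and \eqref{eq:many} gives $y_j\to y_j^*$. Setting $x_m=W_{m-1}$ supports $h_m=0$ and $W_m=0$.

Compare a solution with this policy in \eqref{eq:manyloss}. First, $W_m=O(c^{1+\alpha})$, so $y_m\to0$. Next, every limit point of $(y_1,\dots,y_{m-1})$ is feasible by \eqref{eq:manybudget} and has value at least $G(y^*)$. Therefore $y_j\to y_j^*$ for $j<m$, and \eqref{eq:many} gives $x_m/c\to y_{m-1}^*\in(0,1)$. This is the stated limit.

\paragraph{Step 4: show that the later payments are exactly zero.}
Suppose a solution has $x_i<c$ for some $i<m$. Hold fixed $h_m$ and everything after an exit. For $y$ near $y^*$, equation \eqref{eq:many} with $W_j=cy_j$ defines the net costs $(x_j/c)_{j<m}$ that support $y$. On a neighborhood of $y^*$, this map converges in $C^1$ to the invertible linear map $y\mapsto((k-1)y_j+y_{j-1})_{j<m}$.

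For small $c$, we can therefore raise $x_i/c$ slightly while fixing the other $x_j$ with $j<m$. The gradient of $N$ in $y$ is $-k^{1+\alpha}c^\alpha(\nabla G(y^*)+o(1))$, so $N$ changes at the rate $-k^{1+\alpha}c^\alpha(\pi_i+o(1))<0$. Since $0<x_m<c$, we can adjust $x_m$ to keep the payoff from staying in round $1$ unchanged. The result is an equilibrium with the same $W_m$ and fewer stays, a contradiction.
\end{proof}

\section{Revenue design over all policies and equilibria}
\label{sec:all}

\subsection{The optimal policy}

Return to two bidders, so that $T=2d$. Under sorting, a high bidder with a low rival pays nothing for an object worth $a$. The seller can recover much of this loss by keeping one low bidder in the auction. The clock of \cite{NSLM} has $d=2$, and its uniform refinements are the clocks with even $d$.

\begin{theorem}[One-sided reimbursement]
\label{thm:all}
Let $n=2$ and let $d$ be even. Suppose $d=2$ or $q\ge1/d$. For all sufficiently small $c>0$, the unrestricted problem has a solution, and its policy is unique up to exchanging the bidders. It refunds $c$ for each stay by bidder $1$ at a price below $a$, and refunds nothing else. The optimal revenue is
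\[
\Pi^*=\frac{aq(1+q)-c(1-q^2)}{1+2c/\Delta}+O(c^2).
\]
\end{theorem}

\paragraph{The equilibrium.}
In units with $\Delta=1$, define $\varepsilon$ and $\varphi$ by
\begin{equation}
\varepsilon+\frac{d\varphi}2=cd,\qquad \frac{d\varphi}2+(q-\varphi)c=c(1-\varepsilon).
\label{eq:candidate}
\end{equation}
Then $\varphi=2c(1-q-cd)/(d-2c-cd)$. For small $c$, both numbers are positive and of order $c$. Play is as follows.
\begin{enumerate}
\item Bidder $2$ exits at the opening if low. If high, she stays at every price up to and including $d$.
\item A low bidder $1$ exits at price $d-1$ with probability $\varepsilon/(1-q)$, and otherwise at price $d$. A high bidder $1$ stays below $d$ and exits at $d$ with probability $\varphi/q$.
\item Above $d$, only high types remain. With $j$ steps left to the cap, each stays with probability $1-2c/j$ if $j$ is odd, and for certain if $j$ is even.
\end{enumerate}
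The last item is the unreimbursed war of \cite{NSLM}. The occasional early exits by bidder $1$ just cover the costs of a high bidder $2$.

\paragraph{An example.}
Take $a=1$, $\Delta=1/2$, $q=0.3$, and $c=0.1$, as in \cite{NSLM}. Here $\varepsilon=0.3$ and $\varphi=0.1$, and Step 1 below shows that the profile is a PBE. Expected receipts are $0.2958$ and expected refunds are $0.121$. Net revenue is $0.1748$, about $28\%$ above the $0.1361$ of back-loading. This comparison is exact, although the theorem does not say whether this cost is small enough for the policy to be optimal.

\subsection{Proof of one-sided reimbursement}

We first verify the equilibrium and rewrite revenue in terms of two losses. We then show that any optimum is close to the proposed profile. Finally, we show that every small departure from that profile increases the total loss.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
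With two bidders there is one decision history per round. A policy is thus a list of net costs $x_i(t)\in[0,c]$. A strategy gives each type a distribution of exit times $\tau_i\in\{0,\dots,T\}$, where $T$ means staying to the cap. The price is $P=\min\{\tau_1,\tau_2\}$. Every PBE gives a Bayes--Nash equilibrium of this timing game. We maximize over the compact set of policies and their Bayes--Nash equilibria, and show that the maximum is attained by the PBE above.

Let $\ell_i(t)$ and $f_i(t)$ be the probabilities that $\tau_i=t$ and bidder $i$ is, respectively, low or high. Put
\[
S_i(t)=\Prb(\tau_i\ge t),\qquad \beta_i(t)=(c-x_i(t))S_{-i}(t),\qquad
g_i(t)=\frac{(d-t)\ell_{-i}(t)+(T-t)f_{-i}(t)}2.
\]
A high bidder $i$ with exit time $\tau$ earns
\[
H_i(\tau)=2\sum_{t<\tau}g_i(t)+g_i(\tau)-\sum_{t<\tau}x_i(t)S_{-i}(t).
\]
Write $U_i^H$ and $U_i^L$ for the equilibrium payoffs of her two types, and $z_i(t)=U_i^H-H_i(t)\ge0$. Taking differences gives
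\begin{equation}
g_i(t)+g_i(t+1)=cS_{-i}(t)-\beta_i(t)+z_i(t)-z_i(t+1).
\label{eq:rec}
\end{equation}
Stars denote quantities under the proposed policy and profile.

\paragraph{Step 1: verify the equilibrium.}
By \eqref{eq:gain}, high types are indifferent in every round above $d$, with continuation payoff $c$ at odd $j$ and $0$ at even $j$. Since $d-1$ is odd, $g_1^*(d+1)=qc$ and $g_2^*(d+1)=(q-\varphi)c$.

It follows that $H_1^*(\tau)=(1-q)d$ for all $\tau\ge1$, while $H_1^*(0)$ is half as large. A low bidder $1$ earns zero from every $\tau\le d$ and at most zero from a later exit. The two equations in \eqref{eq:candidate} say that $H_2^*(d)=0$ and $H_2^*(d+1)=H_2^*(d)$. So $H_2^*(\tau)=0$ for all $\tau\ge d$. Also $H_2^*(\tau)=-c\tau$ for $\tau\le d-2$, and $H_2^*(d-1)=\varepsilon/2-c(d-1)\le0$. A low bidder $2$ earns no more than a high one from any exit time, and she earns zero from $\tau=0$.

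The profile is therefore a Bayes--Nash equilibrium. Every round is reached, so the rival's strategy determines beliefs by Bayes' rule. Adding best responses at observations that a type's own strategy excludes makes it a PBE.

\paragraph{Step 2: rewrite revenue.}
Take any policy and equilibrium. Let $\omega_i$ be the winning probability of a low bidder $i$, and let $\nu$ be the probability that the winner is low and the loser is high. Then $(1-q)(\omega_1+\omega_2)=(1-q)^2+\nu$. Total expected bidder utility therefore equals $q(1-q)d+E$, where
\begin{equation}
E=\sum_i\Bigl[U_i^L+q\bigl(U_i^H-U_i^L-d\omega_i\bigr)\Bigr]+\frac{qd}{1-q}\,\nu.
\label{eq:E}
\end{equation}
Here $U_i^L\ge0$ because a bidder can exit at price zero. Also $U_i^H-U_i^L-d\omega_i\ge0$ because a high type can copy a low one. So every term is nonnegative.

The number of stays is $2P+\mathbf 1\{\tau_1\ne\tau_2\}$. If $B$ denotes expected refunds, then $\E[P]=\Pi+B$. Hence \eqref{eq:account} becomes
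\begin{equation}
(1+2c)\Pi=q(1+q)d-E-cJ,\qquad J:=2B+\Prb(\tau_1\ne\tau_2).
\label{eq:J}
\end{equation}
The proposed profile has $E^*=0$ and $J^*=1-q^2+O(c)$, so it earns the revenue stated in the theorem. Every optimum satisfies
\begin{equation}
E+c(J-J^*)\le0.
\label{eq:opt}
\end{equation}
In particular, $E=O(c)$ and $J\le J^*$.

\paragraph{Step 3: locate the optimum.}
Take optimal pairs along a sequence $c\to0$ on which the exit distributions converge. By compactness, it is enough to prove the claim far enough along each such sequence. The limit is an equilibrium of the costless game with $E=0$ and $\Prb(\tau_1\ne\tau_2)\le1-q^2$. We identify it.

In the limit $\nu=0$ and $U_1^L=U_2^L=0$, so the price is zero when both bidders are low. By independence, one low type exits at the opening for certain. Call that bidder $2$. Then $d\omega_1=U_1^H\ge H_1(1)\ge(1-q)d$. Since $\omega_1+\omega_2=1-q$, we get $\omega_2=0$, $U_2^H=0$, and $U_1^H=(1-q)d$.

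Exit times thus differ whenever some bidder is low, an event of probability $1-q^2$. So the two high types always tie, and by independence they share one deterministic exit time. That time is $T$, because $U_1^H=(1-q)d$. Finally, $H_2(d)\le0$ shows that a low bidder $1$ never exits before $d$, and $H_2(T)=0$ shows that she exits exactly at $d$. Along the sequence, therefore,
\begin{equation}
\ell_2(0),\ \ell_1(d)\to1-q,\qquad f_1(T),\ f_2(T)\to q.
\label{eq:limit}
\end{equation}
In particular, $z_1(T)=z_2(T)=0$ for small $c$.

\paragraph{Step 4: bound the departures that create rent.}
We claim that each of
\begin{equation}
f_2(t)\ (t\le d),\quad \ell_1(T),\quad \ell_2(t)\ (t\ge1),\quad x_1(t)\ (t<d),\quad U_2^H,\quad \Prb(\tau_1=0)
\label{eq:small}
\end{equation}
is $O(E)$. By \eqref{eq:E}, $\nu=O(E)$. The first two bounds follow from $2\nu\ge\ell_1(d)\sum_{t\le d}f_2(t)+\ell_1(T)f_2(T)$. The next two follow from
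\[
0\le(1-q)(U_1^L+U_2^L)\le d\nu-\ell_1(d)\sum_{t\ge1}\ell_2(t)-\ell_1(d)\sum_{t<d}x_1(t)S_2(t).
\]
These bounds give $U_1^H\ge H_1(d)=(1-q)d+O(E)$. Since $q(U_1^H+U_2^H)\le q(1-q)d+E$, we obtain $U_2^H=O(E)$. The last bound follows from $U_2^H\ge H_2(0)\ge(d/2)\Prb(\tau_1=0)$.

\paragraph{Step 5: measure the other departures.}
Let $\mu=\E[(d-\tau_1)^+]$ and $K=\E[(d-1-\tau_1)^+]$, so that $S_1(d)=1-\mu+K$. Define
\[
Z=\sum_{t<d}\bigl[f_1(t)+\beta_2(t)\bigr]+\sum_{d<t<T}\ell_1(t)+\sum_i\sum_{d\le t<T}\bigl[\beta_i(t)+z_i(t)\bigr]+cK.
\]
Each summand is nonnegative and vanishes at the proposed profile. Write $\delta X=X-X^*$ for any quantity $X$, and put $M=|\delta\mu|+\sum_i\sum_{d\le t<T}|\delta f_i(t)|$. We show that
\begin{equation}
M=O(Z+E).
\label{eq:M}
\end{equation}
We have $\delta S_1(d)=K-\delta\mu$, and every other $\delta S_i(t)$ with $t\ge d$ is $O(M+Z+E)$. For $d\le t<T$, equation \eqref{eq:rec} therefore gives
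\begin{equation}
\delta g_i(t)+\delta g_i(t+1)=z_i(t)-z_i(t+1)-\beta_i(t)+cK\,\mathbf 1\{i=2,\,t=d\}+O\bigl(c(M+Z+E)\bigr).
\label{eq:drec}
\end{equation}
Since $\delta g_i(T)=O(E)$, backward induction gives $\delta g_i(t)=O(Z+E+cM)$. The same bound holds for
\begin{equation}
\delta f_{-i}(t)=\frac{2\,\delta g_i(t)+(t-d)\ell_{-i}(t)}{T-t}\qquad(d\le t<T).
\label{eq:df}
\end{equation}
It also holds for $\delta\mu$, because
\[
U_2^H-z_2(d)=H_2(d)=\mu+g_2(d)-c(d-K)+\sum_{t<d}\bigl[d\,f_1(t)+\beta_2(t)\bigr].
\]
Thus $M=O(Z+E+cM)$, which proves \eqref{eq:M}.

\paragraph{Step 6: expand $J$.}
Write $\doteq$ for equality up to $O(E)+o(1)Z$. By \eqref{eq:small}, expected refunds to bidder $1$ below price $d$ are $c(1-q)+cq(d-\mu)+O(E)$. By \eqref{eq:M}, their change is $\doteq0$. Every other term of $B$ has the form $\beta_i(t)S_i(t+1)$ with $S_i(t+1)\to q$. Next, \eqref{eq:limit}, \eqref{eq:small}, and \eqref{eq:M} give
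\[
\delta\Prb(\tau_1=\tau_2)\doteq\delta\sum_{t>d}f_1(t)f_2(t)\doteq q\,\delta f_1(T)+q\,\delta f_2(T).
\]
Since $\sum_t\delta f_i(t)=0$, it follows that
\begin{equation}
\frac{\delta J}{q}\doteq\sum_{t<d}\bigl[f_1(t)+2\beta_2(t)\bigr]+\sum_i\sum_{d\le t<T}\bigl[2\beta_i(t)+\delta f_i(t)\bigr].
\label{eq:dJ}
\end{equation}

To evaluate the last sum, we use the weights
\[
Y_j=2\int_0^1\frac{s^{j-1}}{1+s}\,ds\qquad(j\ge1).
\]
They are positive and strictly decreasing, with $Y_1=2\ln2<2$ and $Y_j+Y_{j+1}=2/j$. Hence $Y_{j+1}<1/j$, and
\[
\sum_{d\le t<T}\frac{2\,\delta g_i(t)}{T-t}\doteq Y_{d+1}\,\delta g_i(d)+\sum_{d\le t<T}Y_{T-t}\bigl[\delta g_i(t)+\delta g_i(t+1)\bigr].
\]
Insert \eqref{eq:df} and \eqref{eq:drec} into \eqref{eq:dJ}, and note that $\delta g_1(d)=O(E)$. The result is
\begin{equation}
\frac{\delta J}{q}\doteq\mathcal L+Y_{d+1}\,\delta g_2(d),
\label{eq:L}
\end{equation}
where
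\begin{align*}
\mathcal L={}&\sum_{t<d}\bigl[f_1(t)+2\beta_2(t)\bigr]+\sum_{d<t<T}\frac{t-d}{T-t}\,\ell_1(t)+Y_d\bigl[cK+z_1(d)+z_2(d)\bigr]\\
&+\sum_i\sum_{d\le t<T}(2-Y_{T-t})\beta_i(t)+\sum_i\sum_{d<t<T}(Y_{T-t}-Y_{T-t+1})z_i(t).
\end{align*}
Every summand of $Z$ has a positive coefficient in $\mathcal L$.

We need two lower bounds on $\delta g_2(d)$. First, $g_2(d)\ge0$, and $g_2^*(d)=d\varphi/2\le c$ by \eqref{eq:candidate}. So
\begin{equation}
\delta g_2(d)\ge-c.
\label{eq:g1}
\end{equation}
Together with \eqref{eq:L}, $\delta J\le0$, and $E=O(c)$, this shows that $Z=O(c)$. Second, subtract \eqref{eq:drec} at $d+1$ from \eqref{eq:drec} at $d$. Since $g_2^*(d+2)=0$ and $g_2(d+2)\ge-\ell_1(d+2)$,
\begin{equation}
\delta g_2(d)\ge-2z_2(d+1)-\beta_2(d)-\ell_1(d+2)-O(E)-o(1)Z.
\label{eq:g2}
\end{equation}
After multiplication by $Y_{d+1}$, the terms in $\beta_2(d)$ and $\ell_1(d+2)$ are absorbed by $\mathcal L$ with room to spare. Indeed, $2-Y_d>Y_{d+1}$. If $d\ge4$, then $2/(d-2)>Y_{d+1}$, and if $d=2$, then $\ell_1(d+2)=\ell_1(T)=O(E)$. Only $z_2(d+1)$ remains to be handled.

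\paragraph{Step 7: show that $z_2(d+1)=0$.}
Suppose that $z_2(d+1)>0$ along a subsequence. We first show that the seller must then pay bidder $1$ at price $d$ or $d+1$:
\begin{equation}
\beta_1(d)+\beta_1(d+1)\ge qc-O(E).
\label{eq:extra}
\end{equation}
For $t>d$, we have $g_2(t)\le0$ unless $t<T$ and $f_1(t)>0$. Since $H_2(T)>H_2(d+1)$, there is a first $s$ with $d<s<T$ and $f_1(s)>0$. For $d<t<s$ we have $H_2(t)\le H_2(d+1)<U_2^H$. A high bidder $2$ therefore never exits at such a $t$, nor at $d+1$. By \eqref{eq:small}, $g_1(t)=O(E)$ for $d\le t<s$ and for $t=d+1$. Exit at $s$ is optimal for a high bidder $1$, so $H_1(s)\ge H_1(d)$. This gives
\[
\sum_{d\le t<s}x_1(t)S_2(t)\le g_1(s)+O(E).
\]
If $s=d+1$, the right side is $O(E)$. If $s>d+1$, then $H_1(s)\ge H_1(s+1)$ gives $g_1(s)\le cS_2(s)-g_1(s+1)\le cS_2(d+1)+O(E)$. In both cases $\beta_1(d)+\beta_1(d+1)\ge cS_2(d)-O(E)$, which is \eqref{eq:extra}.

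If $d\ge4$, then $Y_{d-1}<1/2$ and $Y_{d+1}<1/d\le q$. Equations \eqref{eq:L}, \eqref{eq:g1}, and \eqref{eq:extra}, with $Z=O(c)$, give
\[
\delta J/q\ge\tfrac32qc-qc-o(c)-O(E).
\]
If $d=2$, the coefficient of $z_2(d+1)$ in $\mathcal L$ is $Y_1-Y_2=4\ln2-2=2Y_3$. It absorbs the remaining term of \eqref{eq:g2}, and so
\[
\delta J/q\ge(2-Y_1)qc-o(c)-O(E).
\]
In both cases there is a constant $\eta>0$ with $E+c\,\delta J\ge(1-O(c))E+\eta c^2>0$ for small $c$. This contradicts \eqref{eq:opt}.

\paragraph{Step 8: conclude.}
With $z_2(d+1)=0$, equations \eqref{eq:L} and \eqref{eq:g2} give $\delta J\ge\eta Z-O(E)$ for a constant $\eta>0$. By \eqref{eq:opt},
\[
0\ge E+c\,\delta J\ge(1-O(c))E+c\eta Z.
\]
Hence $E=Z=0$ for small $c$. Now \eqref{eq:small} shows that bidder $1$ is fully reimbursed below $d$, and $Z=0$ shows that every other refund is zero. Finally, \eqref{eq:M} and \eqref{eq:dJ} give $\delta J=0$, so the proposed PBE attains the maximum.
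\end{proof}

The inequality $E\ge0$ in Step 2 uses only incentive compatibility, nonnegative payoffs for low types, and certain allocation. So no two-bidder mechanism with these properties earns more than $aq(1+q)$. On the clocks of Theorem~\ref{thm:all}, one-sided reimbursement reaches this bound as the cost vanishes.

\section{Discussion and conclusion}
\label{sec:conclusion}

In the two-bidder sorting problem with nondecreasing increments, one payment after the opening is always enough. At low cost it falls on the last decision when the number of decision rounds is even, which is the case found in \cite{NSLM}. The small-cost results show that the timing changes when the comparison is widened. A war among three or more bidders is subsidized at its start. A seller who may discriminate between two bidders and select the equilibrium subsidizes only one of them, and only at low prices.

Several questions remain open. Theorems~\ref{thm:many} and~\ref{thm:all} give no explicit cost threshold, and both evaluate a policy at the seller's preferred equilibrium in the stated class. Theorem~\ref{thm:many} does not describe payments after a further exit. Theorem~\ref{thm:all} does not cover odd $d$, the case $d\ge4$ with $q<1/d$, or more than two bidders. All three theorems assume independent binary signals.

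\end{document}
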